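\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{{\bs x}}
\newcommand{\y}{{\bs y}}
\newcommand{\q}{{\bs q}}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\K}{\mathbf K}
\newcommand{\Kt}{\widetilde{\mathbf K}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bc}{\mathbf c}
\newcommand{\bff}{\mathbf f}

\title{Kernel interpolation on the cube in linear complexity:
non-product kernels and the doubled rate up to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

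\begin{document}
\maketitle

\begin{abstract}
We study kernel interpolation on $[0,1]^n$, with $n$ fixed, for kernels
which reproduce the Sobolev space $H^s_{\rm mix}$, $s>1/2$, and satisfy
standard estimates of mixed type. The kernel need not be a product or
shift-invariant. On every locally refined sparse grid that contains its
interpolet stencils, we compute the interpolant to any fixed relative
accuracy at a cost linear in the number $N$ of nodes. If the kernel is
also smooth along the diagonal, we show that grading the sparse grid
restores the doubled rate of convergence on the whole cube, without
boundary or source conditions on the function. For
$0\le r\le s\le t\le 2s$, every $f\in H^t_{\rm mix}$ is approximated in
$H^r_{\rm mix}$ with order $(N^{-1}\log^{n-1}N)^{t-r}$, up to further
logarithmic factors if $r=0$ or $t=2s$. Apart from these two endpoint
cases, the order is optimal among all methods. It is attained with
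$\mathcal O(N)$ kernel evaluations and operations in exact arithmetic.
\end{abstract}

\section{Introduction}
Kernel interpolation is a standard way of building surrogate models from
point values, and it is the computational core of Gaussian process
regression, see for example \cite{Wendland}. Its cost is governed by the
kernel matrix, which is dense and whose condition number grows with the
number $N$ of nodes. In several variables, one also needs to keep $N$
small. This leads to sparse grids \cite{BG} and to kernels whose native
space is a Sobolev space $H^s_{\rm mix}$ of dominating mixed smoothness.

Harbrecht and Rosi \cite{HR} have recently shown that, on an equidistant
grid in $[0,1]$, the kernel matrix becomes well conditioned in a basis of
interpolets and can be compressed to $\mathcal O(N)$ entries. They pass
to the cube by the combination technique of \cite{GHM}. Two restrictions
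remain.

The first is that the kernel has to be a product of univariate kernels,
and the grid a union of tensor product grids. The same structure underlies
the methods in \cite{AT,GHM,Kempf,Plumlee}. It is lost as soon as one adds
two product kernels, lets a length scale depend on another variable, or
refines the grid locally.

The second concerns the rate of convergence. The doubling of the
$L^2$-rate from $s$ to $2s$ \cite{Schaback99,SK} requires the source
condition $\cK^{-1}f\in L^2$, where $\cK$ is the integral operator of the
kernel. This condition contains hidden boundary conditions
\cite{Schaback18}, and conditions of this kind are essentially necessary
for quasi-uniform nodes \cite{Wenzel}. It enters the sparse grid estimate
of \cite{HR} through \cite[Corollary~7.3]{HR}, and it can fail even for
$f\equiv1$. For this function, the experiments in \cite{HR} show the rate
$2s$ only in the interior, and the rate $s+1/2$ on the whole cube.

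In this article, we remove both restrictions. We consider kernels with
native space $H^s_{\rm mix}$ that satisfy the standard estimates of
Definition~\ref{def:kernel}. We show first that their matrices can be
compressed and solved, to any fixed accuracy, in linear complexity on
every dyadic grid which contains its own interpolet stencils
(Theorem~\ref{th:closed}). We then construct graded sparse grids with
$N\sim2^JJ^{n-1}$ nodes, which is the order of the usual sparse grid. For
kernels that are also smooth along the diagonal, our main result
(Theorem~\ref{th:main}) provides in $\mathcal O(N)$ operations a kernel
expansion $f_J$ on these nodes such that
\begin{equation}\label{eq:intro}
 \|f-f_J\|_{H^r_{\rm mix}}\lesssim
 \Big(\frac{\log^{n-1}N}{N}\Big)^{t-r}\|f\|_{H^t_{\rm mix}},
 \qquad 0<r\le s\le t<2s,
\end{equation}
for \emph{all} $f\in H^t_{\rm mix}([0,1]^n)$. The exact interpolant obeys
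the same estimate, and no method that uses $N$ linear functionals of $f$
has a better order. The endpoints $r=0$ and $t=2s$ are included at the
price of a factor $\log^{(n-1)/2}N$ each. For the product Mat\'ern kernel
with $s=2$ and $f\equiv1$, for instance, the $L^2$-rate rises from at most
$5/2$ to $4$. All constants may depend on $n$.

The compression builds on the observation of \cite[Theorem~5.3]{HR} that
the second compression of \cite{DHS} is especially effective for measures
with finite support. We use it in all coordinates simultaneously. For
Galerkin matrices on sparse tensor product spaces, compression of
non-product operators was studied in \cite{Reich}. That additional nodes
near the boundary improve kernel approximation is known from
\cite{Hangelbroek,RZ}, and sparse grids refined towards the faces were
used for singular functions in \cite{Nitsche}. What is needed here is a
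regularity theorem for $\cK^{-1}f$ in mixed norms which holds up to the
faces, edges and corners, although $\cK$ is nonlocal and not a tensor
product. We obtain it by combining two classical devices, namely a
perturbation argument in the spirit of \cite{Sneiberg} and differentiation
along vector fields tangent to the boundary, cf.\
\cite[Chapter~18]{Hoermander}. Finally, nested iteration controls the
algebraic error only in the energy norm. We add a second sweep, from fine
to coarse, which makes the cost linear also for the weaker norms.

The article is organized as follows. Section~\ref{sec:rkhs} introduces
the kernels, and Section~\ref{sec:mra} the interpolets. The decay of the
matrix entries is proved in Section~\ref{sec:est} and used for compression
in Section~\ref{sec:compr}. Section~\ref{sec:reg} contains the graded
grids and the regularity theorem. The algorithm and its convergence are
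the subject of Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes.

\section{Reproducing kernel Hilbert spaces}\label{sec:rkhs}
We fix $n\in\mathbb N$ and $s>1/2$, and put $Q:=[0,1]^n$ and
$\nu:=s-1/2$. For $\bs r\in[0,\infty)^n$, let
\[
 H^{\bs r}:=H^{r_1}(0,1)\otimes\dots\otimes H^{r_n}(0,1)
\]
with norm $\|\cdot\|_{\bs r}$, and let $H^{-\bs r}$ be its dual. A scalar
stands for the vector with equal entries, so that $H^r=H^r_{\rm mix}(Q)$
and $H^0=L^2(Q)$. We write $|\bs j|:=\sum_i|j_i|$, and $\bs1_U$ for the
indicator vector of $U\subset\{1,\dots,n\}$. Norms without index are
$\ell^2$-norms or spectral norms. Constants in $\lesssim$ and $\sim$ may
depend on $n$, the kernel, the Sobolev exponents and the choice of the
interpolets, but not on grids, levels or $f$. We use freely that bounded
operators between Hilbert spaces can be tensorized, and that tensor
products of Hilbert couples interpolate factor by factor.

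\begin{definition}\label{def:kernel}
A function $\kappa\colon Q\times Q\to\R$ is a \emph{standard kernel of
mixed type} if $\kappa=\sum_{\q\in\mathbb N_0^n}\kappa_\q$ with
$\kappa_\q\in C^\infty(Q\times Q)$ and
\begin{equation}\label{eq:standard}
 |\partial_\x^{\bs\alpha}\partial_\y^{\bs\beta}\kappa_\q(\x,\y)|
 \le C_{\bs\alpha,\bs\beta,M}\prod_{i=1}^n
 \frac{2^{q_i(\alpha_i+\beta_i-2\nu)}}{(1+2^{q_i}|x_i-y_i|)^{M}}
\end{equation}
for all $\q,\bs\alpha,\bs\beta\in\mathbb N_0^n$ and $M>0$. It is
\emph{smooth along the diagonal} if, for every multi-index $\bs\lambda$,
the functions $(\partial_\x+\partial_\y)^{\bs\lambda}\kappa_\q$ satisfy
\eqref{eq:standard} as well, with constants depending on $\bs\lambda$.
A standard kernel of mixed type is \emph{admissible} if it is the
reproducing kernel of a Hilbert space $\cH$ which equals $H^s$ with an
equivalent norm.
\end{definition}

Decompositions like this one are customary in multi-parameter harmonic
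analysis, see \cite{NRS}. Only the bound in \eqref{eq:standard} has
product form.

\begin{remark}
Let $\kappa(\x,\y)=\int_{\R^n}a(\x,\y,\bs\xi)
e^{\mathrm i\bs\xi\cdot(\x-\y)}\,\mathrm d\bs\xi$, where
$|\partial_{\x,\y}^{\bs\beta}\partial_{\bs\xi}^{\bs\alpha}a|\le
C_{\bs\alpha,\bs\beta}\prod_i(1+|\xi_i|)^{-2s-\alpha_i}$. A dyadic
partition of unity in each $\xi_i$ and integration by parts give
\eqref{eq:standard}. The kernel is smooth along the diagonal because
$\partial_\x+\partial_\y$ acts only on $a$. The following kernels of this
form are admissible.

(i) Shift-invariant kernels with an even density
$a(\bs\xi)\sim\prod_i(1+|\xi_i|)^{-2s}$ that satisfies these estimates.
Examples are products of Mat\'ern kernels of parameter $\nu$, such a
product multiplied by a Gaussian with a full covariance matrix, and
$a=(1+\xi_1^2+\xi_2^2+c\,\xi_1^2\xi_2^2)^{-s}$ with $c>0$.

(ii) Finite sums $\sum_lb_l(\x)\kappa_l(\x,\y)b_l(\y)$ of kernels from
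(i), with $b_l\in C^\infty(Q)$ and $\sum_lb_l^2>0$. Indeed,
$\sum_l\|b_lu\|_{-s}^2\sim\|u\|_{-s}^2$. These sums model length scales
which vary with all coordinates.
\end{remark}

For an admissible kernel, the Riesz map $\cK\colon H^{-s}\to H^s$ of $\cH$
is an isomorphism with $\cK\delta_\y=\kappa(\cdot,\y)$ and
\begin{equation}\label{eq:coercive}
 \langle u,\cK u\rangle=\|\cK u\|_\cH^2\sim\|u\|_{-s}^2 .
\end{equation}
The kernel interpolant $P_Xf$ on a finite set $X\subset Q$ is the
$\cH$-orthogonal projection of $f$ onto the span of
$\{\kappa(\cdot,\x):\x\in X\}$.

We count operations on real numbers and evaluations of $\kappa$ and $f$ at
unit cost. The parameters of the algorithms may depend on the constants in
\eqref{eq:standard} and \eqref{eq:coercive}.

\section{Multiresolution analysis and interpolets}\label{sec:mra}
Let $m$ be even and $2^{j_0}>2m$. We index the interpolets by the set $\D$
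of dyadic rationals in $[0,1]$. The \emph{level} of $x\in\D$ is
$j(x):=\min\{j\ge j_0:2^jx\in\mathbb Z\}$. If $j=j(x)>j_0$, let $\pi_xv$ be
the polynomial of degree less than $m$ which interpolates $v$ at the $m$
points of $2^{1-j}\mathbb Z\cap[0,1]$ nearest to $x$, and set
\[
 \langle\psi_x,v\rangle:=2^{\nu j}\big(v(x)-(\pi_xv)(x)\big).
\]
The \emph{stencil} $S_x$ consists of $x$ and these $m$ points. The latter
have smaller level and lie within $2m2^{-j}$ of $x$. If $j(x)=j_0$, we set
$\psi_x:=2^{\nu j_0}\delta_x$ and $S_x:=\{x\}$. Thus $\psi_x$ is a measure
on $S_x$ of total variation $\lesssim2^{\nu j}$. For $j>j_0$, Peano's
theorem also gives
\begin{equation}\label{eq:peano}
 \langle\psi_x,v\rangle=\int v^{(m)}\,\mathrm d\varpi_x
\end{equation}
with a measure $\varpi_x$ on the convex hull of $S_x$ of total variation
$\lesssim2^{(\nu-m)j}$.

The dual functions $\phi_x$ are the Deslauriers--Dubuc interpolets on the
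interval, scaled such that $\langle\psi_x,\phi_y\rangle=\delta_{x,y}$. We
recall their properties from \cite{DD,Donoho}, see also
\cite[Section~3]{HR}. The support of $\phi_x$ lies within $C2^{-j(x)}$ of
$x$. Their H\"older exponent $\gamma$ tends to infinity with $m$. For
$1/2<r<\gamma$, every $v\in H^r(0,1)$ equals
$\sum_x\langle\psi_x,v\rangle\phi_x$, and
\begin{equation}\label{eq:riesz}
 \Big\|\sum_xc_x\phi_x\Big\|_{H^r(0,1)}^2\sim\sum_x2^{2(r-s)j(x)}c_x^2 .
\end{equation}
For sums over a single level, the upper bound in \eqref{eq:riesz} is the
Bernstein inequality and holds for $0\le r<\gamma$. It therefore holds for
arbitrary sums if $0<r<\gamma$, since
$|(v,w)_r|\lesssim\|v\|_{r+\epsilon}\|w\|_{r-\epsilon}$ in a Hilbert scale.
From now on, $m$ is fixed such that
\begin{equation}\label{eq:m}
 m>4s\quad\text{and}\quad\gamma>s .
\end{equation}
This choice does not depend on $n$.

For $\x\in\D^n$, let $\psi_\x$ and $\phi_\x$ be the tensor products,
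$S_\x:=\prod_iS_{x_i}$, and $\bs j(\x):=(j(x_i))_i$. Then $\{\phi_\x\}$ and
$\{\psi_\x\}$ are dual Riesz bases of $H^s$ and $H^{-s}$.

\begin{lemma}\label{lem:synth}
Let $L\in\mathbb N_0$, and let $c_\x=0$ whenever $|\bs j(\x)|<L$. Then
\[
 \Big\|\sum_\x c_\x\phi_\x\Big\|_r\lesssim2^{-(s-r)L}\|\bc\|,
 \qquad0<r\le s.
\]
For $r=0$, this holds with the additional factor $(L+1)^{(n-1)/2}$.
\end{lemma}

\begin{proof}
For $r>0$, tensorize the upper bound in \eqref{eq:riesz}. For $r=0$, apply
it to each level $\bs j$ and use the Cauchy--Schwarz inequality with
$\sum_{|\bs j|\ge L}2^{-2s|\bs j|}\lesssim2^{-2sL}(L+1)^{n-1}$.
\end{proof}

\begin{definition}
A finite set $X\subset\D^n$ is a \emph{closed grid} if $S_\x\subset X$ for
all $\x\in X$.
\end{definition}

Sparse grids are closed, and so are their local refinements, provided that
each new point is added together with all its ancestors under the stencil
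relation. On a closed grid, the change from $\{\delta_\x\}$ to
$\{\psi_\x\}$ is triangular with respect to $|\bs j|$, with at most
$(m+1)^n$ entries per row. In particular, both families have the same span.

For an admissible kernel and $f\in H^s$, we introduce
\[
 \K:=[\langle\psi_\x,\cK\psi_\y\rangle]_{\x,\y\in\D^n},\qquad
 \bff:=[\langle\psi_\x,f\rangle]_{\x\in\D^n},\qquad\bu:=\K^{-1}\bff .
\]
By \eqref{eq:coercive}, there are $c_0,c_1>0$ with
$c_0\mathbf I\le\K\le c_1\mathbf I$. We have
$\cK^{-1}f=\sum_\x u_\x\psi_\x$ and, for every $\bv\in\ell^2$,
\begin{equation}\label{eq:residual}
 f-\cK\sum_\x v_\x\psi_\x=\sum_\x(\bff-\K\bv)_\x\,\phi_\x .
\end{equation}
On a closed grid $X$, the interpolant $P_Xf$ corresponds to the solution of
$\K_X\bv=\bff|_X$, where $\K_X$ is the principal submatrix. Each entry of
$\K_X$ and of $\bff|_X$ costs $\mathcal O(1)$ operations, and only values
of $f$ on $X$ are needed.

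\section{Estimates for kernel matrices}\label{sec:est}
In view of \eqref{eq:m}, we can fix $\eta>0$ so small that
\begin{equation}\label{eq:mu}
 \mu:=m-2s-2\eta>2s(1+\eta).
\end{equation}
We measure the distance of two stencils, as finite sets, on the finer of
their two scales:
\[
 \rho(x,y):=1+2^{\max\{j(x),j(y)\}}\dist(S_x,S_y),\qquad x,y\in\D .
\]

\begin{lemma}\label{lem:decay}
Every standard kernel of mixed type satisfies
\[
 |\langle\psi_\x\otimes\psi_\y,\kappa\rangle|\lesssim\prod_{i=1}^n
 2^{-\nu|j(x_i)-j(y_i)|}\rho(x_i,y_i)^{-(\mu+1+\eta)} .
\]
The constant depends on $\kappa$ only through finitely many of the
constants in \eqref{eq:standard}.
\end{lemma}

\begin{proof}
Put $M:=\mu+1+\eta=m-2\nu-\eta$ and fix $\q$. In the $i$-th coordinate, let
$j\le j'$ be the two levels and write $q=q_i$, $\rho=\rho(x_i,y_i)$. If
$q<j'$ and $j'>j_0$, we represent a functional of level $j'$ by
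\eqref{eq:peano}. All other functionals are kept as measures on their
stencils. Then $\langle\psi_\x\otimes\psi_\y,\kappa_\q\rangle$ is the
integral of one derivative of $\kappa_\q$ against a product measure. By
\eqref{eq:standard}, it is bounded by a constant times the product of the
$n$ factors
\[
 2^{\nu(j+j'-2q)}\,2^{-m(j'-q)_+}
 \big(1+2^q\dist(S_{x_i},S_{y_i})\big)^{-M}.
\]
Here we used that the convex hull in \eqref{eq:peano} has diameter
$\lesssim2^{-q}$ when $q<j'$, and that $2^{-m(j'-q)_+}\sim1$ when $j'=j_0$.
Since $1+2^q\dist(S_{x_i},S_{y_i})\ge2^{-(j'-q)_+}\rho$, the factor is at
most
\[
 2^{-\nu(j'-j)}\rho^{-M}\cdot
 \begin{cases}2^{-2\nu(q-j')},&q\ge j',\\2^{-\eta(j'-q)},&q<j'.\end{cases}
\]
The sum of the products over $\q$ factorizes into convergent geometric
series.
\end{proof}

The compression is steered by the symmetric weight
\[
 w(\x,\y):=\prod_{i=1}^n\big(1+|j(x_i)-j(y_i)|\big)\rho(x_i,y_i).
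\]

\begin{lemma}\label{lem:schur}
For every standard kernel of mixed type, we have
\begin{equation}\label{eq:schur}
 \sum_{\y\in\D^n}|\langle\psi_\x\otimes\psi_\y,\kappa\rangle|\,
 w(\x,\y)^\mu\,2^{\frac\nu2|\bs j(\x)-\bs j(\y)|}\lesssim1
\end{equation}
uniformly in $\x$, and likewise for the sum over $\x$. Given $\x$ and
$R\ge1$, there are $\mathcal O(R^{1+\eta})$ indices $\y$ with
$w(\x,\y)\le R$, and they can be listed in $\mathcal O(R^{1+\eta})$
operations.
\end{lemma}

\begin{proof}
If $j(y)=j'$ and $\rho(x,y)\le R$, then $y$ lies within $(R+2m)2^{-j'}$ of
one of the at most $m+1$ points of $S_x$. There are $\mathcal O(R)$ such
$y$, whatever the difference of the levels is. Hence
\[
 \sum_{y:\,j(y)=j'}\rho(x,y)^{-1-\eta}\lesssim1 .
\]
Together with Lemma~\ref{lem:decay}, this yields \eqref{eq:schur}. It also
yields $\sum_\y w(\x,\y)^{-1-\eta}\lesssim1$, which proves the count.

To list the indices, choose their coordinates one after another. If those
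already chosen contribute the factor $w'\le R$ to the weight, the next
coordinate requires testing
$\lesssim\sum_{1\le l\le R/w'}R/(lw')\lesssim(R/w')^{1+\eta}$ candidates.
The sum of these numbers over all partial choices is
$\lesssim R^{1+\eta}$, by the same summability.
\end{proof}

\section{Kernel matrix compression}\label{sec:compr}
The bounds of Lemma~\ref{lem:schur} hold for the infinite matrix. They
therefore apply to all closed grids at once.

\begin{theorem}\label{th:closed}
Let $\kappa$ be admissible, and let $X$ be a closed grid with $N$ points,
stored such that a point can be looked up at unit cost. For
$0<\epsilon<1/2$, one can compute from $f|_X$ the coefficients of an
expansion $f^\epsilon_X=\sum_{\x\in X}\alpha_\x\kappa(\cdot,\x)$ with
\[
 \|P_Xf-f_X^\epsilon\|_\cH\le\epsilon\|P_Xf\|_\cH
\]
in $\mathcal O\big(N\epsilon^{-(1+\eta)/\mu}\log(1/\epsilon)\big)$
operations. The constant is independent of $X$.
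\end{theorem}

\begin{proof}
Let $\Kt$ arise from $\K_X$ by discarding all entries with $w(\x,\y)>R$. By
Lemma~\ref{lem:schur} and Schur's test, $\Kt$ is assembled in
$\mathcal O(NR^{1+\eta})$ operations and $\|\K_X-\Kt\|\lesssim R^{-\mu}$.
Take $R=C\epsilon^{-1/\mu}$ with $C$ large. Then
\begin{equation}\label{eq:spectrum}
 \tfrac12c_0\mathbf I\le\Kt\le2c_1\mathbf I,
\end{equation}
and the relative difference of the two solution vectors is
$\lesssim C^{-\mu}\epsilon$. Richardson's iteration with step size
$1/(2c_1)$ contracts by the factor $1-c_0/(4c_1)$, so it reaches the same
accuracy in $\mathcal O(\log(1/\epsilon))$ steps. The Euclidean norm of the
coefficients is equivalent to the $\cH$-norm of the expansion. Finally, the
change from $\{\psi_\x\}$ to $\{\delta_\x\}$ costs $\mathcal O(N)$.
\end{proof}

\section{Graded sparse grids and regularity}\label{sec:reg}
\subsection{The grids}
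For $x\in\D$, put $d(x):=\min\{x,1-x\}$ and
\[
 k(x):=\min\Big\{j(x),\log_2\frac{2m}{d(x)}\Big\}.
\]
With $g(k):=\sqrt{1+k}-1$, we define the \emph{generation} of $x$ and the
\emph{graded sparse grid} by
\[
 \ell(x):=\big\lceil j(x)-k(x)+g(k(x))\big\rceil,\qquad
 X_J:=\Big\{\x\in\D^n:\ \sum_{i=1}^n\ell(x_i)\le J\Big\}.
\]
We have $0\le\ell(x)\le j(x)$. In the interior, generation and level differ
by a bounded amount, while points near the boundary enter earlier than
their level indicates. The grid depends only on $n$, $J$, $m$ and $j_0$.

We partition $\D$ into the cells
\[
 G_{p,k}:=\{x\in\D:\lfloor k(x)\rfloor=k,\ j(x)=p+k\},\qquad
 p,k\in\mathbb N_0,
\]
and put $G_{\bs p,\bs k}:=\prod_iG_{p_i,k_i}$. For $x\in G_{p,k}$, we have
$d(x)\le2m2^{-k}$. Hence
\begin{equation}\label{eq:cells}
 \#G_{p,k}\lesssim2^p,\qquad\text{and}\qquad
 |\ell(x)-p-\sqrt k|\le2\quad\text{on }G_{p,k}.
\end{equation}
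If $p\ge1$, then $k(x)<j(x)$, so that also $d(x)>m2^{-k}$. Consequently,
there is a constant $p_0$ such that
\begin{equation}\label{eq:support}
 \operatorname{supp}\phi_x\subset
 I_k:=\{y:m2^{-k-1}\le d(y)\le4m2^{-k}\}
 \quad\text{for }x\in G_{p,k},\ p\ge p_0 .
\end{equation}

\begin{lemma}\label{lem:grid}
The grid $X_J$ is closed, and $\#X_J\lesssim2^J(J+1)^{n-1}$. If
$J\ge2nj_0$, then $\#X_J\sim2^JJ^{n-1}$.
\end{lemma}

\begin{proof}
Let $y\in S_x\setminus\{x\}$ and $\Delta:=j(x)-j(y)\ge1$. We have
$2^{-k(x)}=\max\{2^{-j(x)},d(x)/(2m)\}$ and $d(y)\le d(x)+2m2^{-j(x)}$.
This gives $2^{-k(y)}\le2^\Delta2^{-k(x)}$, that is,
$k(y)\ge k(x)-\Delta$. The function $k\mapsto k-g(k)$ is increasing with
Lipschitz constant one. Hence $\ell(y)\le\ell(x)$, and $X_J$ is closed.

By \eqref{eq:cells}, the number of $x$ with $\ell(x)\le L$ is
$\lesssim\sum_k2^{L-\sqrt k}\lesssim2^L$. Summing over all vectors of
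generations gives the upper bound. The lower bound holds because $X_J$
contains the sparse grid $\{|\bs j(\x)|\le J\}$.
\end{proof}

The univariate generations up to $J$ can be tabulated cell by cell in
$\mathcal O(2^J)$ operations, and $X_J$ is a disjoint union of products of
generations. Thus $X_J$ is set up in linear complexity, and the position of
a point in it is found in $\mathcal O(1)$ operations.

\subsection{Regularity}
In the rest of the article, $\kappa$ is admissible and smooth along the
diagonal. In general, $\cK^{-1}f$ is not a function, however smooth $f$ is.
The first step is to gain a small amount of regularity up to the boundary.

\begin{lemma}\label{lem:shift}
There is $0<\delta<\min\{\nu/4,\gamma-s\}$ such that
$\cK\colon H^{-s+\bs\delta}\to H^{s+\bs\delta}$ is an isomorphism for all
$\bs\delta\in\{0,\delta\}^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:riesz}, we have to show that $\mathbf D\K\mathbf D^{-1}$ is
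boundedly invertible on $\ell^2$, where
$\mathbf D=\operatorname{diag}(2^{\bs\delta\cdot\bs j(\x)})$. For
$\delta<\nu/4$, we have
$|2^{\bs\delta\cdot(\bs j-\bs j')}-1|\lesssim
\delta\,2^{\frac\nu2|\bs j-\bs j'|}$. Thus \eqref{eq:schur} implies
$\|\mathbf D\K\mathbf D^{-1}-\K\|\lesssim\delta$, which is less than $c_0$
for small $\delta$.
\end{proof}

The second step gains arbitrarily many derivatives along the vector fields
\[
 Z_i:=x_i(1-x_i)\,\partial_{x_i},
\]
which are tangent to the boundary of $Q$.

\begin{lemma}\label{lem:tangent}
For $\bs\delta\in\{0,\delta\}^n$, $\bs\beta\in\mathbb N_0^n$ and
$f,v\in C^\infty(Q)$, we have
\[
 |\langle\cK^{-1}f,Z^{\bs\beta}v\rangle|\le
 C_{\bs\beta}\|f\|_{s+\bs\delta+\bs\beta}\|v\|_{s-\bs\delta}.
\]
\end{lemma}

\begin{proof}
The fields $Z_i$ generate the group of diffeomorphisms of $Q$ given by
\[
 \Phi_{\bs\tau}(\x)_i=\frac{x_ie^{\tau_i}}{1-x_i+x_ie^{\tau_i}},\qquad
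 \bs\tau\in\R^n .
\]
Let $T_{\bs\tau}f:=f\circ\Phi_{\bs\tau}$, which is an isomorphism of $H^s$.
The operator $\cK_{\bs\tau}:=T_{\bs\tau}\cK T_{\bs\tau}^\star$ has the
kernel $\kappa(\Phi_{\bs\tau}\x,\Phi_{\bs\tau}\y)$. Differentiating it with
respect to $\tau_i$ amounts to replacing each $\kappa_\q$ by
$L_i\kappa_\q$, where
\begin{align*}
 L_i&=x_i(1-x_i)\partial_{x_i}+y_i(1-y_i)\partial_{y_i}\\
 &=y_i(1-y_i)(\partial_{x_i}+\partial_{y_i})
 +(1-x_i-y_i)(x_i-y_i)\partial_{x_i}.
\end{align*}

Consider the class of families $(\kappa_\q)$ which satisfy
\eqref{eq:standard} together with all their derivatives along the diagonal.
It is invariant under $\partial_{x_i}+\partial_{y_i}$ and under
multiplication by smooth functions. It is also invariant under
$(x_i-y_i)\partial_{x_i}$, because this operator commutes with
$\partial_\x+\partial_\y$ and the factor $2^{q_i}|x_i-y_i|$ is absorbed by
raising $M$. Hence the class is invariant under $L_i$. Moreover,
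composition with $\Phi_{\bs\tau}$ in both arguments preserves
\eqref{eq:standard}, uniformly for $|\bs\tau|\le1$.

Every $\bs\tau$-derivative of the kernel of $\cK_{\bs\tau}$ is therefore a
standard kernel of mixed type, with constants uniform in $|\bs\tau|\le1$.
By \eqref{eq:schur}, it defines a uniformly bounded operator from
$H^{-s+\bs\delta}$ to $H^{s+\bs\delta}$. Taylor's formula, applied to the
matrix entries, shows that $\bs\tau\mapsto\cK_{\bs\tau}$ is smooth in the
norm of these operators. By Lemma~\ref{lem:shift}, the inverse
$\cK_{\bs\tau}^{-1}\colon H^{s+\bs\delta}\to H^{-s+\bs\delta}$ is smooth
near $\bs\tau=\bs0$. We now apply $\partial_{\bs\tau}^{\bs\beta}$ at
$\bs\tau=\bs0$ to the identity
\[
 \langle\cK^{-1}f,T_{-\bs\tau}v\rangle
 =\langle\cK_{\bs\tau}^{-1}T_{\bs\tau}f,v\rangle
\]
and obtain
\[
 (-1)^{|\bs\beta|}\langle\cK^{-1}f,Z^{\bs\beta}v\rangle
 =\sum_{\bs\alpha\le\bs\beta}\binom{\bs\beta}{\bs\alpha}
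 \big\langle(\partial_{\bs\tau}^{\bs\beta-\bs\alpha}
 \cK_{\bs\tau}^{-1})|_{\bs\tau=\bs0}\,Z^{\bs\alpha}f,v\big\rangle .
\]
The claim follows from
$\|Z^{\bs\alpha}f\|_{s+\bs\delta}\lesssim\|f\|_{s+\bs\delta+\bs\beta}$.
\end{proof}

On $I_k$, the field $x(1-x)\partial_x$ is comparable to $2^{-k}\partial_x$.
The two gains thus combine to the full order $s$ in $p$ and a small, but
exponential, decay in $k$.

\begin{lemma}\label{lem:cell}
For $U\subset\{1,\dots,n\}$ and $f\in H^{s+s\bs1_U}$, the vector
$\bu=\K^{-1}\bff$ satisfies
\[
 \big\|\bu|_{G_{\bs p,\bs k}}\big\|\lesssim
 \|f\|_{s+s\bs1_U}\prod_{i\in U}2^{-sp_i-\delta k_i}
 \qquad\text{for all }\bs p,\bs k\in\mathbb N_0^n .
\]
\end{lemma}

\begin{proof}
In the variable $z=\log\frac{x}{1-x}$, the field $x(1-x)\partial_x$ becomes
$\partial_z$, and $I_k$ is contained in a set
$\{\,\big||z|-k\log2\big|\le C\}$. Choose $\chi_k\in C_c^\infty(\R)$ equal
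to one on this set, supported in its $1$-neighbourhood, and with
derivatives bounded uniformly in $k$. On the support of $\chi_k$, we have
$\mathrm dx/\mathrm dz\sim2^{-k}$ and $|z^{(a)}(x)|\lesssim2^{ak}$ for
$a\ge1$. If $\chi$ is $\chi_k$ or one of its derivatives, it follows that
\begin{equation}\label{eq:scaling}
 \|(\chi h)\circ z\|_{H^r(0,1)}\lesssim2^{k(r-1/2)}\|h\|_{H^r(\R)},
 \qquad r\ge0,
\end{equation}
by the chain rule for integer $r$ and by interpolation otherwise.

Put $\bs\delta:=\delta\bs1_U$ and $V:=\{i\in U:p_i\ge p_0\}$. Let
$\mathcal M$ act as $h\mapsto(\chi_{k_i}h)\circ z$ in the coordinates
$i\in V$ and as the identity in the others. For $b\ge0$, let
\[
 W^b:=\bigotimes_{i\in V}H^{s-\delta-b}(\R)\otimes
 \bigotimes_{i\notin V}H^{s-\delta_i}(0,1).
\]
We claim that
\begin{equation}\label{eq:bilinear}
 |\langle\cK^{-1}f,\mathcal Mh\rangle|\lesssim
 \|f\|_{s+\bs\delta+b\bs1_V}\|h\|_{W^b}
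 \prod_{i\in V}2^{k_i(s-\delta-1/2)}
\end{equation}
for all $h$ of smoothness $s$ in each factor. By density, we may take $f$
smooth, and $h$ smooth and of Schwartz class in the variables $z_i$.

Let first $b$ be an even integer. Write
$h=\prod_{i\in V}(1-\partial_{z_i}^2)^{b/2}\tilde h$, so that
$\|\tilde h\|_{W^0}=\|h\|_{W^b}$. By Leibniz' rule,
$\chi_k\partial_z^a\tilde h$ is a linear combination of the functions
$\partial_z^\beta(\chi_k^{(a-\beta)}\tilde h)$ with $\beta\le a$. Hence
$\mathcal Mh=\sum_{\bs\beta\le b\bs1_V}Z^{\bs\beta}v_{\bs\beta}$ with
smooth $v_{\bs\beta}$, and \eqref{eq:scaling} gives
\[
 \|v_{\bs\beta}\|_{s-\bs\delta}\lesssim
 \|h\|_{W^b}\prod_{i\in V}2^{k_i(s-\delta-1/2)}.
\]
Lemma~\ref{lem:tangent} now yields \eqref{eq:bilinear}. This estimate
bounds the linear map $f\mapsto\langle\cK^{-1}f,\mathcal M\,\cdot\,\rangle$
from $H^{s+\bs\delta+b\bs1_V}$ to $(W^b)'$. Interpolation between $b=0$ and
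a large even integer extends it to all $b\ge0$.

We choose $b=s-\delta$. Then the factors of $W^b$ with $i\in V$ are
$L^2(\R)$, and $s+\bs\delta+b\bs1_V\le s+s\bs1_U$. Let
$v=\sum_{\x\in G_{\bs p,\bs k}}c_\x\phi_\x$, and let $h$ be $v$ written in
the variables $z_i$, $i\in V$. By \eqref{eq:support}, we have
$v=\mathcal Mh$. All terms of $v$ have level $\bs p+\bs k$, so the upper
bound in \eqref{eq:riesz} gives
\[
 \|h\|_{W^{s-\delta}}\lesssim\|\bc\|
 \prod_{i\in V}2^{k_i/2-s(p_i+k_i)}
 \prod_{i\in U\setminus V}2^{-\delta(p_i+k_i)} .
\]
We insert this into \eqref{eq:bilinear} and use $p_i<p_0$ for
$i\in U\setminus V$. The result is
\[
 \Big|\sum_\x u_\x c_\x\Big|=|\langle\cK^{-1}f,v\rangle|\lesssim
 \|\bc\|\,\|f\|_{s+s\bs1_U}\prod_{i\in U}2^{-sp_i-\delta k_i}.
\]
Taking the supremum over $\bc$ completes the proof.
\end{proof}

We arrive at the estimate which replaces the source condition.

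\begin{theorem}\label{th:reg}
Let $\kappa$ be admissible and smooth along the diagonal, and let
$f\in H^t$ with $s\le t<2s$. Then
\[
 \big\|\bu|_{\D^n\setminus X_L}\big\|\lesssim2^{-(t-s)L}\|f\|_t
 \qquad\text{for all }L\ge-1 .
\]
For $t=2s$, this holds with the additional factor $(L+2)^{(n-1)/2}$.
\end{theorem}

\begin{proof}
For $t=s$, the claim follows from $\|\bu\|\lesssim\|f\|_s$.

Let $t=2s$. By \eqref{eq:cells}, a cell which meets $\D^n\setminus X_L$
satisfies $|\bs p|>L-2n-\sum_i\sqrt{k_i}$. Lemma~\ref{lem:cell} with
$U=\{1,\dots,n\}$ and summation over these $\bs p$ give
\[
 \big\|\bu|_{\D^n\setminus X_L}\big\|^2\lesssim
 2^{-2sL}(L+2)^{n-1}\|f\|_{2s}^2
 \sum_{\bs k}\prod_i2^{2s\sqrt{k_i}-2\delta k_i},
\]
and the last sum is finite.

Let now $\theta:=t-s\in(0,s)$. Extend $f$ to $H^t_{\rm mix}(\R^n)$, split
it into dyadic frequency blocks, and restrict these to $Q$. This gives
$f=\sum_\q f_\q$ in $H^s$ and numbers $A_\q\ge0$ such that
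\[
 \|f_\q\|_{s+s\bs1_U}\lesssim2^{s\,\q\cdot\bs1_U}A_\q\ \text{ for all }U,
 \qquad\sum_\q2^{2\theta|\q|}A_\q^2\lesssim\|f\|_t^2 .
\]
Fix $\bs k$ and put $\bs p':=\bs p+\delta\bs k/s$. We apply
Lemma~\ref{lem:cell} to $f_\q$ with $U=\{i:p_i'>q_i\}$ and find
\[
 2^{\theta|\bs p'|}\big\|\bu|_{G_{\bs p,\bs k}}\big\|\lesssim
 \sum_\q2^{\theta|\q|}A_\q\prod_i
 \min\big\{2^{\theta(p_i'-q_i)},2^{-(s-\theta)(p_i'-q_i)}\big\}.
\]
The product decays exponentially in $|\bs p'-\q|$. By Schur's test, the
left-hand side has $\ell^2$-norm $\lesssim\|f\|_t$ with respect to $\bs p$,
uniformly in $\bs k$. With \eqref{eq:cells}, we conclude that
\[
 \sum_\x2^{2\theta\sum_i\ell(x_i)}u_\x^2\lesssim\|f\|_t^2
 \sum_{\bs k}\prod_i2^{2\theta(\sqrt{k_i}-\delta k_i/s)}
 \lesssim\|f\|_t^2,
\]
which implies the claim.
\end{proof}

\section{Convergence and complexity}\label{sec:conv}
Let $J\ge2nj_0$ and $N:=\#X_J$. We split $X_J$ into the shells
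\[
 Y_a:=X_{J-a}\setminus X_{J-a-1},\qquad0\le a\le J,
\]
where $X_{-1}=\emptyset$. By Lemma~\ref{lem:grid}, $\#Y_a\lesssim2^{-a}N$.
As in \cite{DHS,HR}, the coarse parts of the matrix are compressed less
than the fine ones. In view of \eqref{eq:mu}, we can fix $\zeta$ with
\[
 \frac s\mu<\zeta<\frac1{2(1+\eta)},\qquad\text{and put}\quad
 \sigma:=\zeta\mu>s .
\]
For $\x\in Y_a$ and $\y\in Y_b$, we define
\[
 \Kt_{\x,\y}:=\begin{cases}
 \K_{\x,\y},&w(\x,\y)\le R\,2^{\zeta(a+b)},\\0,&\text{otherwise}.
 \end{cases}
\]
By \eqref{eq:schur}, the blocks of the compression error satisfy
\begin{equation}\label{eq:block}
 \big\|(\K-\Kt)|_{Y_a\times Y_b}\big\|\lesssim R^{-\mu}2^{-\sigma(a+b)} .
\end{equation}
We fix $R$, independently of $J$, so large that \eqref{eq:spectrum} holds.
We also fix an integer $n_0$ with $(1-c_0/(4c_1))^{n_0}\le2^{-\sigma}$.

\medskip\noindent\textbf{Algorithm.}
Assemble $\Kt$ and $\bff|_{X_J}$, and start with $\bv=\mathbf0$. For
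$L=0,1,\dots,J$, and then again for $L=J,J-1,\dots,0$, perform $n_0$ steps
\begin{equation}\label{eq:step}
 \bv\leftarrow\bv+\frac1{2c_1}\,(\bff-\Kt\bv)|_{X_L}.
\end{equation}
Here and below, restrictions are extended by zero. Return
\[
 f_J:=\cK\sum_{\x\in X_J}v_\x\psi_\x
 =\sum_{\x\in X_J}\alpha_\x\kappa(\cdot,\x).
\]

The algorithm is linear in $f$ and does not depend on the smoothness of
$f$.

\begin{theorem}\label{th:main}
Let $\kappa$ be admissible and smooth along the diagonal, and let the
interpolets satisfy \eqref{eq:m}. The algorithm computes the coefficients
$\alpha_\x$ from $f|_{X_J}$ in $\mathcal O(N)$ operations, where
$N\sim2^JJ^{n-1}$. For $0\le r\le s\le t\le2s$ and every
$f\in H^t_{\rm mix}([0,1]^n)$, we have
\[
 \|f-f_J\|_r+\|f-P_{X_J}f\|_r\lesssim
 2^{-(t-r)J}J^{\vartheta(n-1)/2}\|f\|_t .
\]
Here $\vartheta\in\{0,1,2\}$ counts how many of the equalities $r=0$ and
$t=2s$ hold.
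\end{theorem}

\begin{proof}
\emph{Cost.} We apply Lemma~\ref{lem:schur} to the points of
$Y_{\max\{a,b\}}$. This bounds both the number of entries in the block
$Y_a\times Y_b$ of $\Kt$ and the cost of its assembly by a constant times
\[
 2^{-\max\{a,b\}}N\,2^{\zeta(1+\eta)(a+b)}\le2^{-c(a+b)}N,\qquad
 c:=\tfrac12-\zeta(1+\eta)>0 .
\]
The assembly therefore costs $\mathcal O(N)$. A step \eqref{eq:step} with
$L=J-a$ involves only the rows in $X_{J-a}$ and costs
$\mathcal O(2^{-ca}N)$. Summing over $a$ gives $\mathcal O(N)$.

\emph{Consistency.} Put $E:=2^{-(t-s)J}\|f\|_t$, multiplied by
$J^{(n-1)/2}$ if $t=2s$. Let $\bu^L:=\bu|_{X_L}$. Since $t-s\le s$,
Theorem~\ref{th:reg} gives
\begin{equation}\label{eq:tails}
 \|\bu-\bu^L\|\lesssim2^{s(J-L)}E,\qquad-1\le L\le J .
\end{equation}
In particular, $\|\bu|_{Y_b}\|\lesssim2^{sb}E$. If $\mathbf y$ is supported
on $X_J$ and $\|\mathbf y-\bu\|\lesssim E$, then \eqref{eq:block} and
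$\sigma>s$ imply
\begin{equation}\label{eq:consistent}
 \big\|((\K-\Kt)\mathbf y)|_{Y_a}\big\|\lesssim
 \sum_b2^{-\sigma(a+b)}2^{sb}E\lesssim2^{-\sigma a}E .
\end{equation}
Taking $\mathbf y=\bu^J$ and using $\bff=\K\bu$, we get
\begin{equation}\label{eq:defect}
 \big\|(\bff-\Kt\bu^J)|_{X_J}\big\|\lesssim E .
\end{equation}

\emph{First sweep.} Let $\Kt_L$ be the principal submatrix of $\Kt$ on
$X_L$, which also satisfies \eqref{eq:spectrum}. At stage $L$, the vector
$\bv$ is supported on $X_L$. Hence \eqref{eq:step} is Richardson's
iteration for $\mathbf z^L:=\Kt_L^{-1}\bff|_{X_L}$. From
\[
 \Kt_L(\mathbf z^L-\bu^L)=
 \big(\bff-\Kt\bu^J+\Kt(\bu^J-\bu^L)\big)\big|_{X_L},
\]
\eqref{eq:tails} and \eqref{eq:defect}, we obtain
$\|\mathbf z^L-\bu\|\lesssim2^{s(J-L)}E$. The error $e_L:=\|\bv-\bu\|$
after stage $L$ satisfies
\[
 e_L\le2^{-\sigma}e_{L-1}+2\|\mathbf z^L-\bu\|,\qquad
 e_{-1}=\|\bu\|\lesssim2^{sJ}E .
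\]
As $\sigma>s$, it follows that $e_J\lesssim E$. By \eqref{eq:defect}, the
residual $\mathbf r:=(\bff-\Kt\bv)|_{X_J}$ has norm $E_0\lesssim E$ at the
end of the first sweep.

\emph{Second sweep.} A step at stage $L$ multiplies $\mathbf r|_{X_L}$ by
$\mathbf I-\Kt_L/(2c_1)$, whatever the values of $\bv$ outside $X_L$ are.
Since the grids are nested, induction shows that
\[
 \|\mathbf r|_{X_{J-a}}\|\le2^{-\sigma a}E_0
\]
at the beginning of stage $J-a$ and throughout this stage. This stage and
all later ones together therefore change $\bv$, and thus $\mathbf r$, by
$\lesssim2^{-\sigma a}E$. The final vector satisfies
\begin{equation}\label{eq:final}
 \|\bv-\bu\|\lesssim E,\qquad\|\mathbf r|_{Y_a}\|\lesssim2^{-\sigma a}E
 \quad\text{for }0\le a\le J .
\end{equation}

\emph{Error.} By \eqref{eq:residual}, the function $f-f_J$ has the
coefficients $\mathbf d:=\K(\bu-\bv)$ in the basis $\{\phi_\x\}$. From
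\eqref{eq:final}, and from \eqref{eq:consistent} with $\mathbf y=\bv$, we
infer
\[
 \|\mathbf d\|\lesssim E,\qquad\|\mathbf d|_{Y_a}\|\lesssim2^{-\sigma a}E .
\]
Because $\ell(x)\le j(x)$, we have $|\bs j(\x)|\ge J-a$ on $Y_a$ and
$|\bs j(\x)|>J$ outside $X_J$. For $r>0$, Lemma~\ref{lem:synth} thus yields
\[
 \|f-f_J\|_r\lesssim2^{-(s-r)J}E+\sum_{a=0}^J2^{-(s-r)(J-a)}2^{-\sigma a}E
 \lesssim2^{-(s-r)J}E .
\]
For $r=0$, the factor $J^{(n-1)/2}$ has to be added. This is the asserted
bound for $f_J$.

For the exact interpolant, the coefficients of the error vanish on $X_J$.
Their norm is $\lesssim\|\bu-\bu^J\|\lesssim E$, as $P_{X_J}$ is an
orthogonal projection. Lemma~\ref{lem:synth} gives the same bound.
\end{proof}

Since $2^{-J}\sim N^{-1}\log^{n-1}N$, the case $\vartheta=0$ is
\eqref{eq:intro}. For $t>r$, the singular values of the embedding
$H^t\hookrightarrow H^r$ have the order $(N^{-1}\log^{n-1}N)^{t-r}$, see
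\cite{DTU}. They bound from below the worst-case error of every method
based on $N$ linear functionals, so \eqref{eq:intro} is optimal.

\begin{remark}[The grading is needed]
Let $\kappa(\x,\y)=\prod_i(1+|x_i-y_i|)e^{-|x_i-y_i|}$, so that $s=2$, and
let $f\equiv1$. A direct computation gives $\cK^{-1}f=u^{\otimes n}$ with
\[
 4\langle u,v\rangle=\int_0^1v\,\mathrm dx+2v(0)+2v(1)-v'(0)+v'(1).
\]
Let $X$ be the usual sparse grid, or any other node set whose first
coordinates lie in $2^{-J}\mathbb Z$, and put $e:=f-P_Xf$. The function
$v(\x)=x_1(1-2^Jx_1)_+^2$ vanishes on $X$. It satisfies
$\|v\|_\cH\sim2^{J/2}$ and
$|(e,v)_\cH|=|\langle u^{\otimes n},v\rangle|\sim1$. Hence
$\|e\|_\cH\gtrsim2^{-J/2}$. Moreover, for $3/2<r<2$,
\[
 \|e\|_\cH^2=\langle u^{\otimes n},e\rangle\lesssim\|e\|_r
 \lesssim\|e\|_0^{1-r/2}\|e\|_\cH^{r/2}.
\]
Taking $r$ close to $3/2$, we find $\|e\|_0\gtrsim2^{-(5/2+\epsilon)J}$ for
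every $\epsilon>0$. The rates in $\cH$ and $L^2$ are thus at most $1/2$ and
$5/2$. On the graded grid, Theorem~\ref{th:main} gives the rates $2$ and
$4$.
\end{remark}

\begin{remark}[The factor at $r=0$]
This factor is the familiar loss of sparse grids in $L^2$, cf.\ \cite{DTU}.
By \cite[Theorem~1]{DKU}, there is a set $Y$ of $\mathcal O(N)$ points such
that $\|v\|_0\lesssim2^{-sJ}\|v\|_\cH$ for all $v\in\cH$ which vanish on
$Y$. For periodic spaces, explicit sets of this kind are given in
\cite{KNU,Explicit}. Since
$\|f-P_{X_J\cup Y}f\|_\cH\le\|f-P_{X_J}f\|_\cH$, Theorem~\ref{th:main}
implies the optimal bound
\[
 \|f-P_{X_J\cup Y}f\|_0\lesssim2^{-tJ}\|f\|_t,\qquad s\le t<2s .
\]
We do not claim linear complexity for this larger node set.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that neither the product structure of the kernel nor a source
condition on the function is essential for sparse grid kernel
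interpolation. For admissible kernels, tensor product interpolets lead to
sparse and well-conditioned matrices on all closed grids. If the kernel is
also smooth along the diagonal, a grading which increases the number of
nodes by a constant factor gives the rates up to $2s$ on the whole cube.
Two sweeps of a simple iteration attain them in linear complexity.

The results are asymptotic, and no numerical experiments are reported. The
constants may grow exponentially with $n$, and rounding errors have not
been analyzed. The latter deserve attention, since our choice of $g$ makes
the grid independent of $\delta$ at the price of spacings as small as
$2^{-\mathcal O(J^2)}$. The same proofs apply to the algebraic grading
$g(k)=\omega k$ with $0<\omega<\delta/s$, with $\omega k$ in place of
$\sqrt k$. Its smallest spacing is of order $2^{-J/\omega}$, but $\omega$
then depends on the kernel.

\end{document}
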